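# Causal uncertainty: factorial lower bounds for linear axiomatizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schenone [17] proposes axioms for a decision maker (DM) whose intervention beliefs come from one directed acyclic graph (DAG). We ask how far such a foundation extends to a DM who holds a prior over acyclic causal models. With $N$ binary variables, the DM's beliefs consist of $4^N$ numbers. For large $N$, we show that any linear axiomatization of such beliefs needs at least $(N-O(\log^2N))!$ inequalities, even if it uses auxiliary variables, and that $110\,N!$ inequalities suffice. Approximation helps very little. Below a threshold of $(N!)^{1-o(1)}$ inequalities, every linear system that accepts all such beliefs also accepts beliefs that assign probability $1-o(1)$ to winning a bet which every acyclic model wins with probability $o(1)$. In contrast, $2^{O(N)}$ inequalities suffice if the causal order is known, or if it may depend on the values of earlier variables.

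KEYWORDS: causality, intervention beliefs, model uncertainty, axioms, extended formulations

JEL CLASSIFICATION: D80, D81

## 1 Introduction

Consider an analyst (say, Dana) who studies health and employment, each of which is either high or low. Dana entertains two theories. In the first, health is determined by a fair coin, and employment matches health with probability $3/4$. The second theory reverses the roles. Dana finds the theories equally likely.

Asked about a policy that makes health high, Dana assigns probability $5/8$ to high employment. Asked about a policy that makes health low, she assigns probability $3/8$. Her answers about employment policies are symmetric. According to the definition in Schenone [17], she therefore acts as if each variable causes the other, and she violates his first axiom, which rules out causal cycles. Yet Dana is sure that no cycle exists. Adding a variable that names the true theory does not help, because each direction of causation remains active at some value of that variable.

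Dana's beliefs are still disciplined by acyclicity. Measure each causal effect as a difference in probabilities, so that both of hers equal $1/4$. Under any prior over acyclic theories, the two effects add up to at most one. This suggests extending Schenone's foundation by replacing his axioms with inequalities of this kind. There is an encouraging precedent. Falmagne [6] characterizes the choice probabilities generated by a distribution over the $N!$ rankings of $N$ alternatives with only $N2^{N-1}$ inequalities, one for each choice probability.

We show that priors over causal models admit no comparable theorem. The argument has three parts, all for binary variables. First, we determine the size of the shortest linear axiomatization up to a factor $\exp(O(\log^3N))$. It has about one inequality for each causal order, which is more than any polynomial in the number of beliefs (Theorem 1). Second, we show that for large $N$, substantially shorter linear systems fail by nearly the largest possible margin (Theorem 2). Third, we locate the difficulty in the requirement that one unknown order be valid in every context (Proposition 1).

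Section 2 gives the intuition. Sections 3 to 5 define the model, the axioms and the representation, and Section 6 states the results. Related work is easier to compare once these are available, so it appears in Section 7. All proofs are in the appendix.

## 2 Why Dana's problem is hard

Add a background variable to Dana's problem, such as the insurance regime. Suppose she is sure that employment copies health when the regime is set to $0$, and that health copies employment when it is set to $1$. Her beliefs are acyclic within each regime. However, no prior over DAGs generates them: the first regime requires that health surely precede employment, and the second requires the opposite. Examples of this form appear in Abbott et al. [1].

A causal order thus ties together beliefs across contexts. A small number of background variables creates many contexts, and each context can reveal a different fragment of the order. The axioms must check that all these fragments fit one distribution over orders. Our lower bounds say that linear axioms cannot do this much more efficiently than by listing the orders.

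## 3 Model and notation

### 3.1 General notation

The variables are $\mathcal N=\{1,\dots,N\}$, and the state space is $X=\{0,1\}^{\mathcal N}$. For $A\subset\mathcal N$, we write $x_A$ for the restriction of $x$ to $A$. We set $[n]=\{1,\dots,n\}$, use $\log$ for the logarithm in base 2, and put
$$t=\lceil\log N\rceil .$$
An *order* is always a linear order.

### 3.2 Model description

We use the primitives of [17], but none of its theorems. A *policy* is an element of $\mathcal P=\{0,1,\varnothing\}^{\mathcal N}$. Policy $p$ leaves the variables in $\mathcal N(p)=\{i:p_i=\varnothing\}$ *free* and sets every other variable $i$ to $p_i$. After each policy, the DM ranks bets on the free variables by subjective expected utility. We work directly with the resulting beliefs.

**Definition 1.** A *belief system* is a family $\mu=(\mu_p)_{p\in\mathcal P}$, where $\mu_p$ is a probability distribution on $\{0,1\}^{\mathcal N(p)}$. It has *full support* if every $\mu_p$ does.

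A belief system has $\sum_p2^{|\mathcal N(p)|}=4^N$ coordinates. This is the benchmark against which we measure the size of an axiom system.

## 4 Axioms

Since we prove lower bounds, we specify a class of axiom systems.

**Definition 2.** A *linear system* is a finite list of linear equations and weak linear inequalities in $(\mu,w)$, where $w$ is a vector of auxiliary real variables. It *accepts* a belief system $\mu$ if $(\mu,w)$ satisfies the list for some $w$. Its *size* is its number of inequalities. It *axiomatizes* the set of belief systems that it accepts.

Coefficients may be arbitrary real numbers, and equations and auxiliary variables are not counted. The auxiliary variables allow axioms about quantities that bets do not reveal, such as the probability that one variable precedes another. An axiom that quantifies over policies or events counts once for each inequality it imposes. Axioms such as conditional independence are nonlinear, and Corollary 1 treats them separately.

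## 5 Representation

**Definition 3.** A *deterministic model with order* $\pi$ is a family of functions $f_i:X\to\{0,1\}$, $i\in\mathcal N$, such that $f_i$ depends only on the variables that precede $i$ in $\pi$. Its *outcome* under $p$ is the unique $x$ such that
$$x_i=f_i(x)\ \text{ for } i\in\mathcal N(p),\qquad x_i=p_i\ \text{ for } i\notin\mathcal N(p).\tag{1}$$
We write $\mu^f$ for the belief system that is certain of these outcomes.

**Definition 4.** A belief system has a *Bayesian representation* if it is a convex combination of the systems $\mu^f$. We denote the set of such belief systems by $\mathcal B$.

In a Markov representation, as used in [17], each variable is a function of its parents in a DAG and of independent noise. Fixing the noise gives a deterministic model. Hence, $\mathcal B$ is exactly the set of beliefs obtained by averaging do-probabilities with respect to a prior over Markov representations.

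We also consider a larger class, in the spirit of Shafer [18], in which the order may depend on the context.

**Definition 5.** A *causal tree* is a complete binary tree of depth $N$. Each internal node has a label $(i,y_i)\in\mathcal N\times\{0,1\}$ and outgoing edges marked $0$ and $1$, and no variable appears twice on a path. The outcome under $p$ is found by starting at the root. At a node labeled $(i,y_i)$, variable $i$ takes the value $y_i$ if it is free and $p_i$ otherwise, and the edge with that value is followed. We denote by $\mathcal T$ the set of belief systems generated by priors over causal trees.

Every deterministic model is a causal tree, so $\mathcal B\subset\mathcal T$. The example in Section 2 shows that the inclusion can be strict.

## 6 Results

Let $\ell(N)$ be the smallest size of a linear system that axiomatizes $\mathcal B$.

**Theorem 1.** *For all sufficiently large $N$,*
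$$(N-17t^2)!\ \le\ \ell(N)\ \le\ 110\,N!.$$

The two bounds differ by a factor $\exp(O(\log^3N))$. In particular, $\ell(N)$ grows faster than every power of $4^N$. The lower bound also applies to nonlinear axioms that are stated in terms of beliefs alone.

**Corollary 1.** *Suppose that, among belief systems with full support, membership in $\mathcal B$ is determined by the signs of finitely many polynomials in $\mu$. Then the degrees of these polynomials add up to at least $\ell(N)$.*

Corollary 1 allows any Boolean combination of polynomial conditions. It therefore covers the kinds of statements used in [17]: that one variable causes another, that variables are conditionally independent, and that observing and intervening give the same beliefs. For a single Markov representation, total degree $2^{O(N)}$ is enough. One checks that the dependence graph of the kernels $\mu_{x_{\mathcal N\setminus\{i\}}}(x_i)$ is acyclic, and that every $\mu_p$ is the product of the kernels of its free variables. Allowing a prior over representations raises the required degree to nearly $N!$.

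### 6.1 Approximate axiomatizations

An analyst might settle for axioms that are necessary for a Bayesian representation and only approximately sufficient. To measure the error, we use bets. A *bet* consists of a lottery $q$ over policies and a winning event $E_p$ for each policy. Its *value* under $\mu$ is $\sum_pq(p)\mu_p(E_p)$.

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $N$. Suppose a linear system of size at most $N!/(\log N)^{CN}$ accepts every member of $\mathcal B$. Then there are an accepted belief system $\mu$ and a bet such that*

*i. the value of the bet under $\mu$ exceeds $1-1/N$,*

*ii. the value of the bet under every $\nu\in\mathcal B$ is at most $C/\log N$.*

*Furthermore, $\mu$ can be chosen in $\mathcal T$ and with full support.*

The size threshold is $(N!)^{1-o(1)}$. For every $\nu\in\mathcal B$, the theorem gives a policy at which $\mu_p$ and $\nu_p$ are at total variation distance $1-O(1/\log N)$. Thus, for fixed $\delta>0$ and large $N$, a system with $(N!)^{1-\delta}$ inequalities makes nearly the worst possible error, while a system with $110\,N!$ inequalities need make none.

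The set accepted by a linear system is closed and convex, and deterministic models are limits of Markov representations with full support. Hence, Theorem 2 also applies to any linear system of that size which is merely assumed to accept all Markov representations with full support.

### 6.2 The source of the difficulty

**Proposition 1.**

*i. For any nonempty set $\Omega$ of orders, the beliefs generated by priors over deterministic models with order in $\Omega$ are axiomatized by a linear system of size at most $4^N|\Omega|$.*

*ii. The set $\mathcal T$ is axiomatized by a linear system of size $2N5^{N-1}$.*

By part i, uncertainty about mechanisms is inexpensive when the order is known, even if it produces arbitrary confounding. By part ii, uncertainty about the order is inexpensive when the order may vary with the context. The set $\mathcal B$ lies between these two models, and both have axiomatizations of size polynomial in $4^N$.

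Two limitations should be noted. The lower bounds are asymptotic, and their constants make them uninformative for small $N$. They also do not cover systems that combine nonlinear constraints with auxiliary variables, such as semidefinite programs.

## 7 Literature Review

In decision theory, Schenone [17] and Halpern and Piermont [11] study DMs whose causal judgments form one acyclic relation. In causal statistics, Tian, Kang and Pearl [20] characterize the interventional distributions of one acyclic model with hidden variables. Their theorem is the closest positive result, and the case $|\Omega|=1$ of Proposition 1 is essentially known from it. Our results concern the convex hull of such models across orders.

Mixtures of causal orders are also studied in the foundations of physics, for parties with inputs and outputs. Abbott et al. [1] and Mothe, Abbott and Branciard [16] distinguish them from dynamical orders, which correspond to our trees. Tselentis and Baumeler [21] derive inequalities for mixtures from the acyclic subgraph polytope. They use a common input to select which comparison is tested, as our address variables do below. These papers give particular separating inequalities, whereas our bounds apply to all linear systems. Mixtures of pairwise comparisons have a formulation of size $2^{O(N)}$, so factorial bounds require testing several comparisons jointly. We know of no earlier lower bound for mixtures of causal orders that is superpolynomial in the number of interventional probabilities.

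In optimization, the minimal size of a linear system is called extension complexity. We use the factorization argument of Yannakakis [22], in the form for relaxations given by Braun et al. [2]. Exponential lower bounds for explicit polytopes are due to Fiorini et al. [8]. Kwan, Sauermann and Zhao [14] construct polytopes of small dimension whose extension complexity is nearly their number of vertices. For problems over orders, Aurora and Tiwary [23] prove bounds of $2^{\Omega(N)}$ for relaxations of the quadratic assignment polytope. Kim and Gonçalves [12] rule out running time $2^{o(N\log N)}$ for ordering constraints of arity four, assuming the exponential time hypothesis. Our bounds are unconditional and have the optimal leading term in the exponent.

Several ingredients of the proofs are borrowed. The upper bounds use flows as in Martin, Rardin and Campbell [15] and in Fiorini's proof of Falmagne's theorem [7]. Lemma 6 follows the lifting method of Chan et al. [3], Göös et al. [10] and Kothari, Meka and Raghavendra [13]. We give a direct proof for very large alphabets, which loses almost nothing in the exponent. The locally consistent distributions in that proof are the standard ones for the pigeonhole principle (see [4]), and the audits in our bet are an instance of the cut-and-choose device from cryptography.

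## A Proofs

Besides Farkas' lemma, we use two published results.

- *Sauer–Shelah lemma* [9, 19]. Say that $Z\subset\{0,1\}^m$ *shatters* $S\subset[m]$ if $\{z_S:z\in Z\}=\{0,1\}^S$. If $Z$ shatters no set of size $d$, then $|Z|\le\sum_{j<d}\binom mj$.
- *McDiarmid's inequality* [5]. Let $\Phi$ be a function of independent random variables such that changing the $i$th one changes $\Phi$ by at most $d_i$. Then $\Pr(\Phi\le\mathbb E\Phi-\theta)\le\exp(-2\theta^2/\sum_id_i^2)$ for all $\theta>0$.

Both lower bounds start from the following standard lemma [2, 22].

**Lemma 1.** *Let a linear system of size $m$ accept the belief systems $\mu^\alpha$. Let $Q_\beta$ be affine functions that are nonnegative on every accepted belief system. Then, for $r=m+4^N+1$, there are nonnegative functions $u_j,v_j$ such that*
$$Q_\beta(\mu^\alpha)=\sum_{j=1}^ru_j(\alpha)v_j(\beta)\quad\text{for all }\alpha,\beta .$$

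*Proof.* Add to the system the $4^N$ inequalities $\mu\ge0$ and the equations stating that each $\mu_p$ has mass one. By Farkas' lemma, on the resulting polyhedron each $Q_\beta$ is a nonnegative combination of the constant $1$ and the slacks of the $m+4^N$ inequalities. Let $v_j(\beta)$ be the coefficients. Let $u_j(\alpha)$ be the values of these $r$ functions at some feasible point $(\mu^\alpha,w^\alpha)$. □

### A.1 The upper bounds

*Proof of the upper bound in Theorem 1.* A *position* is a tuple $(A,x_A,y_A,\sigma)$, where $A\subset\mathcal N$, $x_A,y_A\in\{0,1\}^A$, and $\sigma$ is an order of $\mathcal N\setminus A$. Here $x_A$ records the values of the variables determined so far, and $y_A$ records the values that their mechanisms propose. A position is *initial* if $A=\emptyset$ and *final* if $A=\mathcal N$.

At a nonfinal position, let $i$ be the first variable of $\sigma$. A *move* at that position is a choice of $y_i\in\{0,1\}$. It has two *successors*, one for each $x_i\in\{0,1\}$, obtained by moving $i$ from $\sigma$ to $A$ and recording $x_i$ and $y_i$.

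Give each move a nonnegative weight. The *outflow* of a position is the total weight of its moves. Its *inflow* is the total weight of the moves that have it as a successor. Write $\rho(x,y)$ for the inflow of the final position with records $x,y$. We impose the following equations.

1. The outflows of the initial positions add up to one.
2. Inflow equals outflow at each position that is neither initial nor final.
3. For each $p$ and each $x$ that agrees with $p$ outside $\mathcal N(p)$,
$$\mu_p(x_{\mathcal N(p)})=\sum_{y:\ y_{\mathcal N(p)}=x_{\mathcal N(p)}}\rho(x,y).$$

The only inequalities are the sign constraints on the weights. Their number is
$$2\sum_{j<N}\binom Nj4^j(N-j)!\le2e^4N!<110\,N!.$$

Let $f$ be a deterministic model with order $\pi$. For each proper initial segment $A$ of $\pi$ and each $x_A$, consider the position $(A,x_A,f_A(x_A),\pi|_{\mathcal N\setminus A})$. Give weight one to its move $y_i=f_i(x_A)$, and give weight zero to all remaining moves. Equations 1 and 2 hold, and $\rho(x,y)$ is the indicator of $y=f(x)$. By (1), equation 3 holds for $\mu^f$. By convexity, the system accepts all of $\mathcal B$.

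Conversely, take a feasible point. Draw an initial position with probability equal to its outflow. Independently, draw one move at each nonfinal position, with probabilities proportional to the weights, or arbitrarily if the outflow is zero. Each $x\in X$ now defines a path: start at the chosen initial position and always take the successor of the chosen move that agrees with $x$. Let $f(x)$ be the final record $y$ of this path. Then $f$ is a deterministic model whose order is that of the initial position.

Fix $x$. Its path visits no position twice, so the move at a position is independent of whether the path reaches it. If a position agrees with $x$, so does every position with a move leading to it. Induction on $|A|$ then shows that the path reaches each noninitial position that agrees with $x$ with probability equal to its inflow. Hence, $\Pr(f(x)=y)=\rho(x,y)$. Equation 3 and (1) give $\mu=\mathbb E\mu^f\in\mathcal B$. □

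*Proof of Proposition 1.* For part i, keep only the positions that can be reached from initial positions with $\sigma\in\Omega$. Each order contributes at most $2\sum_{j<N}4^j<4^N$ moves, and the preceding proof applies unchanged.

For part ii, delete $\sigma$ from the definition of a position, and let a move be a pair $(i,y_i)$ with $i\notin A$. There are $\sum_j\binom Nj4^j\,2(N-j)=2N5^{N-1}$ moves. For a causal tree, let $f_i(x)$ be the value $y_i$ in the label of $i$ on the path given by $x$. The outcome of the tree is again characterized by (1). Distinct nodes have distinct records $(A,x_A)$, so giving weight one to the labels of the tree satisfies the equations. Conversely, drawing one move at every position defines a causal tree, and the same induction applies. □

### A.2 The lower bound in Theorem 1

Let $N$ be large, and set $d=2t$, $k=8d=16t$ and $n=N-kt$. Call the first $n$ variables *main* variables and the other $kt$ *address* variables. There are at most $N^k\le2^{kt}$ tuples $\tau=(i_1,\dots,i_k)$ of distinct main variables, so we can give each tuple its own address $\alpha(\tau)\in\{0,1\}^{kt}$. For an order $\pi$ of the main variables, let $I_\tau(\pi)$ be $1$ if $\tau$ is increasing in $\pi$ and $0$ otherwise.

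**Lemma 2.** *There are deterministic models $f^\pi$, one for each order $\pi$ of the main variables, with the following property. If $P$ is a linear combination of the $I_\tau$ and $P(\pi)\ge0$ for all $\pi$, then some affine function $Q$ is nonnegative on $\mathcal B$ and satisfies $Q(\mu^{f^\pi})=P(\pi)$ for all $\pi$.*

*Proof.* For each $\tau$, define $k$ policies, all of which set the address to $\alpha(\tau)$. Policy $p^\tau$ leaves $i_2,\dots,i_k$ free and sets the other main variables to $1$. For $2\le s\le k$, policy $p^{\tau,s}$ leaves $i_s$ free, sets $i_{s-1}$ to $0$, and sets the other main variables to $1$. Let
$$R_\tau(\mu)=\mu_{p^\tau}(1,\dots,1)-\sum_{s=2}^k\mu_{p^{\tau,s}}(1).$$
Let $f$ be any deterministic model, and let $\pi$ be its order restricted to the main variables. Then $R_\tau(\mu^f)$ is an integer that is at most $1$. If it equals $1$, then for each $s\ge2$ the function $f_{i_s}$ equals $1$ at $(\alpha(\tau),1,\dots,1)$ and becomes $0$ when $x_{i_{s-1}}$ is changed to $0$. Thus $i_{s-1}$ precedes $i_s$ for each $s$. It follows that
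$$R_\tau(\mu^f)\le I_\tau(\pi).\tag{2}$$

Define $f^\pi$ as follows. The address variables come first, followed by the main variables in the order $\pi$. If the address is $\alpha(\tau)$ and $I_\tau(\pi)=1$, then $i_s$ copies $i_{s-1}$ for $s=2,\dots,k$. In all other cases, every mechanism returns $0$. For this model, (2) holds with equality for all $\tau$.

For each set of $k$ main variables, the functions $I_\tau$ of the tuples that list it add up to one. Subtracting a large multiple of these identities, we can write $P=\beta-\sum_\tau\gamma_\tau I_\tau$ with all $\gamma_\tau\ge0$. Let $Q=\beta-\sum_\tau\gamma_\tau R_\tau$. By (2), $Q(\mu^f)\ge P(\pi)\ge0$ for every $f$, and the first inequality is an equality for $f=f^\pi$. □

We now choose the functions $P$. Let $m=\binom n2$, and identify an order $\pi$ with the vector $z(\pi)\in\{0,1\}^m$ of its pairwise comparisons. Let $M=\binom md$. For each $S\subset[m]$ of size $d$, draw a function $g_S:\{0,1\}^S\to\{0,1\}$, with all values independent and uniform. Set
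$$L_g(\pi)=\sum_Sg_S(z_S(\pi))-\lfloor M/2\rfloor,\qquad P_g=(L_g^2-1)^2 .$$
Each term in the expansion of $P_g$ depends on at most $4d$ comparisons, and hence on the relative order of at most $k$ variables. Therefore Lemma 2 applies to $P_g$.

**Lemma 3.** *Let $A$ be a set of orders. Call $g$ admissible if $L_g(\pi)\ne\pm1$ for all $\pi\in A$, and let $Z_g=\{\pi\in A:L_g(\pi)=0\}$. Then*
$$\mathbb E\big[\,|Z_g|\,\mathbb 1_{\{g\text{ admissible}\}}\big]\le m^d+1 .$$

*Proof.* Fix $S$, and condition on all $g_{S'}$ with $S'\ne S$. This determines the function $L'(\pi)=L_g(\pi)-g_S(z_S(\pi))$. The set $Z_g$ can shatter $S$ only if, for each $w\in\{0,1\}^S$, some $\pi_w\in A$ has $z_S(\pi_w)=w$ and $L'(\pi_w)\in\{-1,0\}$. If such orders exist, choose them before drawing $g_S$. Admissibility then forces $g_S(w)=-L'(\pi_w)$ for all $2^d$ values of $w$. Hence, the probability that $g$ is admissible and $Z_g$ shatters $S$ is at most $2^{-2^d}\le2^{-N^2}$.

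If $Z_g$ shatters no set of size $d$, the Sauer–Shelah lemma gives $|Z_g|\le m^d$. The expectation is therefore at most $m^d+n!\,M\,2^{-N^2}$. The last term is at most $N^{N+2d}2^{-N^2}$, which is at most $1$ for large $N$. □

*Proof of the lower bound.* Lemmas 1 and 2 give
$$P_g(\pi)=\sum_{j=1}^ru_j(\pi)v_j(g),\qquad r=\ell(N)+4^N+1,$$
with nonnegative factors. Let $A_j=\{\pi:u_j(\pi)>0\}$. Since $P_g(\pi)=0$ whenever $L_g(\pi)=\pm1$, every $g$ with $v_j(g)>0$ is admissible for $A_j$. Since $P_g(\pi)=1$ whenever $L_g(\pi)=0$, every such pair has $\pi\in A_j$ and $v_j(g)>0$ for some $j$.

For each $\pi$, the probability that $L_g(\pi)=0$ is $\binom M{\lfloor M/2\rfloor}2^{-M}\ge1/(M+1)$. Summing over $\pi$ and applying Lemma 3 to each $A_j$, we obtain
$$\frac{n!}{M+1}\le r\,(m^d+1).$$
Because $M+1\le m^d+1\le N^{2d}$, this gives $r\ge(N-16t^2)!/N^{8t}$. For large $N$, the right side is at least
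$$(N-17t^2)!\,(N/2)^{t^2}N^{-8t}\ \ge\ (N-17t^2)!+4^N+1 .\qquad\square$$

*Proof of Corollary 1.* Let $V$ be the affine hull of $\mathcal B$. Call a facet of $\mathcal B$ *essential* if no coordinate of $\mu$ vanishes on all of it. The set $\mathcal B$ contains the uniform belief system, so each inessential facet is defined by the nonnegativity of a coordinate. The equations of $V$ and the inequalities of the essential facets therefore axiomatize $\mathcal B$. Hence, there are at least $\ell(N)$ essential facets.

Restrict the polynomials to $V$, discard those that vanish identically, and let $\Pi$ be the product of the others. A point in the relative interior of an essential facet has full support. Every neighborhood of it in $V$ contains belief systems with full support both inside and outside $\mathcal B$. The signs of the polynomials are not locally constant there, so $\Pi$ vanishes at that point. Thus $\Pi$ is divisible by the affine function that defines each essential facet. These functions are pairwise nonproportional, so $\deg\Pi\ge\ell(N)$. □

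### A.3 Proof of Theorem 2

We split most variables into blocks and assign colors to the possible orders of each block. The bet is won when the orders of a random sample of blocks are reported and have distinct colors. There are fewer colors than blocks, so an acyclic model almost always loses. We then show that a short linear system cannot verify this for every coloring.

Let $N$ be large, and set
$$K=t^6,\qquad G=t^4,\qquad H=K-2t^5,\qquad b=\Big\lfloor\frac N{t^6+t^5}\Big\rfloor-1 .$$
Choose the following disjoint sets of variables: $K$ *blocks* of size $b$, $G$ *registers* of size $bt$, and $G(t+1)$ *address* variables. They fit within $\mathcal N$. Identify each block with $[b]$. Since $b!\le2^{bt}$, we can fix an encoding that lets a register display any order of $[b]$.

A *step* of an order $\sigma$ of $[b]$ is a pair $(u,i)$ in which $i$ immediately follows $u$. The step is *backward* for an order $\pi$ if $i$ precedes $u$ in $\pi$. Say that $\sigma$ is *close* to $\pi$ if fewer than $2t$ of its steps are backward.

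**Lemma 4.** *There is a set $\mathcal C$ of $D\ge b!/(2t)^{2b}$ orders of $[b]$ such that at most one of them is close to any given order.*

*Proof.* An order that is close to $\pi$ consists of at most $2t$ runs that increase in $\pi$, and it is determined by the run that contains each element. So at most $(2t)^b$ orders are close to $\pi$. By relabeling and double counting, each $\sigma$ is close to the same number of orders $\pi$. Thus each $\sigma$ shares some $\pi$ with at most $(2t)^{2b}$ orders, itself included. Choose $\mathcal C$ greedily. □

We call the members of $\mathcal C$ *codewords*. Since $Hb=N-O(N/t)$ and $\ln b=\ln N-O(\ln t)$,
$$\ln D^H\ \ge\ Hb\,(\ln b-1-2\ln 2t)\ =\ N\ln N-O(N\ln t).\tag{3}$$

**The bets.** The lottery over policies has three stages.

1. Draw distinct blocks $a_1,\dots,a_G$ uniformly.
2. Independently declare each index $j\in[G]$ *audited* or *read*, with probability $1/2$ each. Set the address variables to a fixed encoding of the results of stages 1 and 2.
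3. If $j$ is audited, set register $j$ to independent uniform bits and leave block $a_j$ free. If $j$ is read, leave register $j$ free, and draw $p_i$ uniformly and independently from $\{0,1,\varnothing\}$ for each $i$ in block $a_j$. Set all remaining variables to $0$.

A *coloring* is a family $c=(c_a)_{a\in[K]}$ of maps $c_a:\mathcal C\to[H]$. The bet for $c$ is won if all of the following hold.

(a) For each audited $j$, every variable of block $a_j$ equals the parity of register $j$.

(b) For each read $j$, register $j$ displays a codeword $\sigma^j$, and in block $a_j$ we have $x_i=x_u$ for every step $(u,i)$ of $\sigma^j$ such that $i$ is free.

(c) The colors $c_{a_j}(\sigma^j)$ of the read indices are distinct.

Let $W_c(\mu)$ be the value of this bet. It is linear in $\mu$.

**Lemma 5.** *Uniformly over colorings $c$ and $\nu\in\mathcal B$, $W_c(\nu)=O(1/t)$.*

*Proof.* It suffices to consider a deterministic model, say with order $\pi$. For each block $a$, let $\omega_a$ be the codeword close to the restriction of $\pi$ to that block, or an arbitrary codeword if there is none. Call $j$ *late* if some variable of register $j$ comes after some variable of block $a_j$ in $\pi$. The number $T$ of late indices depends only on stage 1.

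Conditional on stages 1 and 2, the coordinates of $p$ are independent. We reveal them in the order $\pi$. The outcome $x_i$ is known once $p_i$ and the earlier coordinates have been revealed.

First, suppose $j$ is late and audited. Let $u$ be the last variable of register $j$, and let $i$ be an earlier variable of block $a_j$. Given everything revealed before $u$, only one of the two values of $p_u$ makes the parity of the register equal to $x_i$. Each late audited index therefore contributes a factor of at most $1/2$ to the probability of (a). Averaging over stage 2,
$$\Pr(\text{win}\mid\text{stage 1})\le(3/4)^T.\tag{4}$$

Second, suppose $j$ is read and not late. Its display is determined before any variable of block $a_j$ is revealed. Condition on the coordinates revealed up to that point, and suppose the display is a codeword $\sigma^j\ne\omega_{a_j}$. Then $\sigma^j$ has at least $2t$ backward steps, of which some $t$ are pairwise disjoint. For such a step $(u,i)$, variable $i$ is revealed before $u$, and (b) fails if both $p_i=\varnothing$ and $p_u=1-x_i$. These $2t$ events are decided at distinct coordinates, and each has probability $1/3$ given all earlier coordinates. They are therefore independent, and (b) holds for $j$ with probability at most $(8/9)^t$. Hence, outside an event of probability at most $G(8/9)^t$, winning requires
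$$\sigma^j=\omega_{a_j}\quad\text{for every read index $j$ that is not late.}\tag{5}$$

Third, give block $a$ the color $c_a(\omega_a)$. A maximal family of disjoint pairs of equally colored blocks leaves at most $H$ blocks unpaired. We can therefore fix $(K-H)/2=t^5$ such pairs. Let $Z$ count the pairs in which both blocks are drawn and read. For large $N$,
$$\lambda=\mathbb EZ=t^5\,\frac{G(G-1)}{4K(K-1)}\ge\frac t5 .$$
The indicators of different pairs are negatively correlated, because $\frac{(G-2)(G-3)}{(K-2)(K-3)}\le\frac{G(G-1)}{K(K-1)}$. Thus $\operatorname{Var}Z\le\lambda$, and Chebyshev's inequality gives $\Pr(Z\le\lambda/2)\le4/\lambda$.

If (c) and (5) hold, each pair counted by $Z$ involves a late index, so $T\ge Z$. By (4), the probability of winning with $T>\lambda/2$ is at most $(3/4)^{\lambda/2}$. The total probability of winning is therefore at most
$$t^4(8/9)^t+20/t+(3/4)^{t/10}=O(1/t).\qquad\square$$

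For each $\omega\in\mathcal C^K$, we now define a deterministic model $f^\omega$. Its order lists the address variables, then the registers, then each block $a$ in the order $\omega_a$, and then the remaining variables. Given a valid address, register $j$ displays $\omega_{a_j}$. If $j$ is audited, each variable of block $a_j$ returns the parity of register $j$. If $j$ is read, each variable of that block other than the first copies its predecessor in $\omega_{a_j}$. In all other cases, mechanisms return $0$.

This model always satisfies (a) and (b). Write $c(\omega)=(c_a(\omega_a))_{a\in[K]}$. For $y\in[H]^K$, let $\phi(y)$ be the probability that the values $y_{a_j}$ of the read indices are distinct. Then
$$W_c(\mu^{f^\omega})=\phi(c(\omega)).\tag{6}$$

**Lemma 6.** *Let $F=1-1/N-\phi$. Suppose $F(c(\omega))=\sum_{j=1}^ru_j(\omega)v_j(c)$ for all $\omega$ and $c$, with nonnegative factors. Then $r\ge D^H\exp(-O(t^{12}))$.*

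*Proof.* All expectations are with respect to uniform distributions, with $\omega$ and $c$ independent. In particular, $c(\omega)$ is uniform on $[H]^K$.

*Step 1: a signed density.* For $J\subset[K]$ with $|J|\le H$, let $\rho_J(y)$ equal $H^{|J|}(H-|J|)!/H!$ if the coordinates of $y_J$ are distinct, and $0$ otherwise. Then $0\le\rho_J\le H^H/H!\le e^H$. For $a\in J$, averaging $\rho_J$ over $y_a$ gives $\rho_{J\setminus\{a\}}$. Define
$$\psi_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\rho_J,\qquad\psi=\sum_{|I|\le H}\psi_I .$$
We have $|\psi|\le3^Ke^K\le\Lambda$, where $\Lambda=9^K$. Each $\psi_I$ depends only on $y_I$ and averages to zero over each coordinate in $I$. Möbius inversion therefore gives
$$\mathbb E[\psi\mid y_S]=\sum_{I\subset S}\psi_I=\rho_S\ge0\qquad\text{whenever }|S|\le H.\tag{7}$$
In particular, $\mathbb E\psi=1$. The function $\phi$ is an average of indicators that the coordinates of $y_S$ are distinct, with $|S|\le G\le H$. So (7) also gives $\mathbb E[\phi\psi]=1$, and
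$$\mathbb E[F\psi]=-1/N.\tag{8}$$

*Step 2: a partition.* Set $\theta=1/(2N)$ and $s=8N^2\Lambda^2KH\ln D$. Call a nonempty set $B\subset\mathcal C^K$ *regular* if there is $I\subset[K]$, with $|I|\le H$, such that the coordinates in $I$ are constant on $B$, and every other coordinate takes each value on at most a fraction $1/s$ of $B$.

We claim that every $A\subset\mathcal C^K$ splits into regular sets and a remainder of size at most $s^HD^{K-H}$. Suppose more elements than this remain. Start with all of them and with $I=\emptyset$. While some coordinate outside $I$ takes a value on more than a fraction $1/s$ of the current set, restrict to that value and add the coordinate to $I$. After $H$ restrictions, more than $D^{K-H}$ elements would agree on $H$ coordinates, which is impossible. The process therefore stops earlier, at a regular set. Remove that set and repeat.

*Step 3: regular sets.* For a regular set $B$, let $\Phi(c)$ be the average of $\psi(c(\omega))$ over $\omega\in B$. Condition on the maps $c_a$ with $a\in I$. By (7), the conditional mean of $\Phi$ is nonnegative.

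For $a\notin I$ and $\sigma\in\mathcal C$, let $w_{a,\sigma}$ be the fraction of $B$ with $\omega_a=\sigma$. Changing the single value $c_a(\sigma)$ changes $\Phi$ by at most $2\Lambda w_{a,\sigma}$, and $\sum_{a,\sigma}w_{a,\sigma}^2\le K/s$. McDiarmid's inequality gives
$$\Pr(\Phi<-\theta)\le\exp\Big(-\frac{\theta^2s}{2\Lambda^2K}\Big)=D^{-H}.$$
Thus, for any function $v(c)$ with values in $[0,1]$, we have $\mathbb E[v\Phi]\ge-\theta\,\mathbb Ev-\Lambda D^{-H}$.

*Step 4: conclusion.* Sum the last bound over the regular sets in the partition of $A$, with weights $|B|/D^K$, and use $|\psi|\le\Lambda$ on the remainder. For $u=\mathbb 1_A$, we obtain
$$\mathbb E[u(\omega)v(c)\psi(c(\omega))]\ge-\theta\,\mathbb E[uv]-2\Lambda s^HD^{-H}.\tag{9}$$
Every $u$ with values in $[0,1]$ is a convex combination of indicators, so (9) holds for all such $u$.

Each product $u_j(\omega)v_j(c)$ is at most $F(c(\omega))\le1$. After dropping zero terms and rescaling, we may assume that all factors take values in $[0,1]$. Summing (9) over $j$ and using (8) and $\mathbb EF\le1$, we get
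$$-\frac1N\ge-\frac1{2N}-2r\Lambda s^HD^{-H}.$$
Hence $r\ge D^H/(4N\Lambda s^H)$. Since $\ln s=O(t^6)$ and $H\le t^6$, the denominator is $\exp(O(t^{12}))$. □

*Proof of Theorem 2.* Take a linear system of size $m\le N!/(\log N)^{CN}$ that accepts all of $\mathcal B$. Join it with the system for $\mathcal T$ from Proposition 1. The joint system accepts a convex set $\mathcal R$ with $\mathcal B\subset\mathcal R\subset\mathcal T$.

Suppose that $W_c\le1-1/N$ on $\mathcal R$ for every coloring $c$. Apply Lemma 1 to the belief systems $\mu^{f^\omega}$ and the functions $1-1/N-W_c$. By (6), Lemma 6 and (3),
$$m+2N5^{N-1}+4^N+1\ \ge\ \exp\big(N\ln N-O(N\ln t)\big).$$
For a sufficiently large constant $C$ and all large $N$, this contradicts the bound on $m$.

Hence, $W_c(\mu)>1-1/N$ for some coloring $c$ and some $\mu\in\mathcal R$. Mixing $\mu$ with a small amount of the uniform belief system, which lies in $\mathcal B$, gives full support and preserves the strict inequality. This proves i and the final claim. Lemma 5 gives ii, after increasing $C$ if necessary. □
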